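# Convergence rates of parallel alternating two-stage methods from the mean of the splittings

Claude

*Autonomous unpublished manuscript*

**Abstract**—We bound the convergence rate of parallel alternating two-stage methods for $Ax=b$, where $A$ is monotone, the outer splittings $A=M_l-N_l$ are regular and the inner splittings are weak regular. The classical comparison bound needs a matrix that dominates every $N_l$. We show that it suffices to dominate the means $\sum_l\beta_lN_l$ multiplied by $2/(1+\sum_l\beta_l^2)$, where $\beta$ runs through the weights used in the components of the iterate. This constant is below 2 for any number of processors, and it is best possible for every $\beta$. The estimate holds for all sequences of inner iteration numbers and involves a contraction number of the inner iteration. That number can be eliminated if one inner splitting of each processor is regular, or if $A$ is an H-matrix and all splittings are H-compatible.

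**Keywords**—parallel multisplitting, alternating two-stage method, convergence rate, monotone matrix, H-matrix, overlap.

**Mathematics Subject Classification** 65F10

## I. INTRODUCTION

Consider a nonsingular system $Ax=b$ with $A\in\mathbb R^{n\times n}$ and solution $x_*$. Suppose that processor $l$, $l=1,\dots,\alpha$, has an outer splitting, two inner splittings and a diagonal weighting matrix:

$$A=M_l-N_l,\qquad M_l=P_l-Q_l=R_l-S_l,\qquad E_l\ge0,\quad\sum_{l=1}^{\alpha}E_l=I.$$

Wang, Zhang and Tan [1] studied the following method. It combines the multisplittings of O'Leary and White [2] with the alternating two-stage iteration of Migallón, Migallón and Penadés [3].

**Algorithm 1 (PATS).** Choose $x_0$. For $k=1,2,\dots$, each processor sets $y_{l,0}=x_{k-1}$ and solves, for $j=1,\dots,s(l,k)$,

$$P_ly_{l,j-1/2}=Q_ly_{l,j-1}+N_lx_{k-1}+b,\qquad R_ly_{l,j}=S_ly_{l,j-1/2}+N_lx_{k-1}+b.$$

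The new iterate is $x_k=\sum_lE_ly_{l,s(l,k)}$.

The main theorem of [1] states that this method converges for all $x_0$ and all $s(l,k)\ge1$ under the following hypothesis.

**(H)** $A^{-1}\ge0$, the outer splittings are regular, and the inner splittings are weak regular.

Similar theorems for two-stage, two-stage multisplitting and alternating iterations are given in [4]–[7]. The theorem of [1] states no rate of convergence.

The closest earlier estimate of the rate is due to Neumann and Plemmons [8] and Elsner [9]. It concerns exact inner solves, $P_l=R_l=M_l$, for which the iteration matrix is $J=\sum_lE_lM_l^{-1}N_l$. If $A^{-1}\geq 0$, the splittings $A=M_l-N_l$ are weak regular, and $A=\bar M-\bar N$ is a regular splitting with $N_l\le\bar N$ for every $l$, then $\rho(J)\le\rho(\bar M^{-1}\bar N)$. Equivalently,

$$\frac{\rho(J)}{1-\rho(J)}\le\rho(A^{-1}\bar N).\tag{1}$$

This bound ignores the weights, and it charges an entry of $N_l$ in full even if that entry vanishes for all other processors. For M-matrices, it is shown in [10], [11] that suitable overlapping methods are at least as fast as their nonoverlapping counterparts. The influence of the weights for band matrices is studied in [12].

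We prove that for regular splittings the maximum of the $N_l$ can be replaced by their mean. In the simplest case, with exact inner solves and $E_l=\beta_lI$, our result is

$$\frac{\rho(J)}{1-\rho(J)}\le\frac{2}{1+\sum_l\beta_l^2}\;\rho\Big(A^{-1}\sum_l\beta_lN_l\Big).\tag{2}$$

For equal weights and matrices $N_l$ with disjoint supports, this improves (1) by the factor $(\alpha+1)/2$. If $A$ is symmetric positive definite and the $N_l$ are symmetric positive semidefinite, then (2) holds with constant 1, by convexity of the matrix inverse. We know of no earlier estimate of this kind for general monotone matrices, where the constant in (2) turns out to be optimal for every $\beta$.

Section II contains the lemmas, including the inequality for a pair of regular splittings on which (2) rests. Section III strengthens the theorem of [1] under the same hypothesis (H), for arbitrary diagonal weights and inner iteration numbers. It then treats regular inner splittings and H-matrices, and proves that the constant is optimal. Section IV covers two relaxed methods.

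## II. NOTATION AND PRELIMINARIES

Inequalities and absolute values are entrywise, and $\mathbf 1=(1,\dots,1)^T$. For $v>0$ we put $\|x\|_v=\max_i|x_i|/v_i$ and use the same symbol for the induced matrix norm.

A matrix is *monotone* if it has a nonnegative inverse. An *M-matrix* is a monotone matrix with nonpositive off-diagonal entries. The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$, and $A$ is an *H-matrix* if $\langle A\rangle$ is an M-matrix. A splitting $A=M-N$ is

- *regular* if $M^{-1}\ge0$ and $N\ge0$;
- *weak regular* if $M^{-1}\ge0$ and $M^{-1}N\ge0$;
- *H-compatible* if $\langle A\rangle=\langle M\rangle-|N|$.

**Lemma 1** ([13], [14]).

1. If $H\ge0$, $v>0$ and $Hv\le\theta v$, then $\rho(H)\le\|H\|_v\le\theta$.
2. A regular splitting of a monotone matrix satisfies $\rho(M^{-1}N)=\rho(A^{-1}N)/(1+\rho(A^{-1}N))<1$.
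3. A matrix with nonpositive off-diagonal entries that dominates an M-matrix is an M-matrix.
4. An H-matrix $A$ is nonsingular, and $|A^{-1}|\le\langle A\rangle^{-1}$.

For a probability vector $\beta\in\mathbb R^\alpha$ and matrices or vectors $F_1,\dots,F_\alpha$, write

$$F_\beta=\sum_l\beta_lF_l,\qquad c(\beta)=\frac{2}{1+\sum_l\beta_l^2}\in[1,2).$$

The weights used in component $i$ form the probability vector $\beta^{(i)}=((E_1)_{ii},\dots,(E_\alpha)_{ii})$.

**Definition 1.** A matrix $W$ is a *mean majorant* of the nonnegative matrices $F_1,\dots,F_\alpha$ if there is a set $\mathcal B$ of probability vectors, whose convex hull contains $\beta^{(1)},\dots,\beta^{(n)}$, such that

$$c(\beta)F_\beta\le W\qquad\text{for all }\beta\in\mathcal B.$$

One may always take $\mathcal B=\{\beta^{(1)},\dots,\beta^{(n)}\}$. Three cases are worth recording.

- **(a)** Every $W$ with $W\ge F_l$ for all $l$ is a mean majorant. Take the unit vectors for $\mathcal B$.
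- **(b)** If $E_l=\beta_lI$, then $W=c(\beta)F_\beta$ is a mean majorant.
- **(c)** If $E_l\le I/q$ for all $l$, where $q$ is a positive integer, then $W=\frac2{q+1}\sum_lF_l$ is a mean majorant. Take for $\mathcal B$ the vectors with $q$ entries equal to $1/q$. These are the extreme points of the set of probability vectors with entries at most $1/q$.

Let $A$ be monotone, $W\ge0$ and $\mu>\rho(A^{-1}W)$. The Neumann series shows that

$$v=(\mu A-W)^{-1}\mathbf 1\quad\text{satisfies}\quad v>0,\quad Av>0,\quad Wv\le\mu Av.\tag{3}$$

To describe Algorithm 1 in matrix form, put

$$T_l=R_l^{-1}S_lP_l^{-1}Q_l,\qquad G_l=R_l^{-1}+R_l^{-1}S_lP_l^{-1},\qquad B_l(s)=\sum_{i=0}^{s-1}T_l^iG_l.$$

Then $G_lM_l=I-T_l$, and so $B_l(s)=(I-T_l^s)M_l^{-1}$. The errors satisfy $x_k-x_*=H(k)(x_{k-1}-x_*)$, where

$$H(k)=\sum_lE_lH_l(s(l,k)),\qquad H_l(s)=T_l^s+B_l(s)N_l=I-B_l(s)A.\tag{4}$$

Under (H) we have $T_l\ge0$ and $G_l\ge R_l^{-1}\ge0$. Hence $H(k)\ge0$, and $B_l(s)$ is nondecreasing in $s$.

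The next lemma is a comparison of a familiar kind; compare [3], [7].

**Lemma 2.** Assume (H). Suppose that for each $l$ one of the two inner splittings, denoted by $M_l=U_l-V_l$, is regular. Fix $s\ge1$ and a vector $v$ with $Av\ge0$, and put

$$K_l=U_l^{-1}V_l,\qquad\tilde B_l=\sum_{i=0}^{s-1}K_l^iU_l^{-1},\qquad h_l=v-\tilde B_lAv.$$

Then $h_l\ge K_l^sv$. If $s(l,k)\ge s$ for all $l$, then $H(k)v\le\sum_lE_lh_l$.

**Proof.** We omit the index $l$. Since $\tilde B=(I-K^s)M^{-1}$ and $v\ge0$, we have $h=K^sv+\tilde BNv\ge K^sv$.

Let $Y_i=K^iM^{-1}=M^{-1}(VU^{-1})^i$, so that $MY_i\ge0$. The iteration matrix $L\ge0$ of the other inner splitting is $I-P^{-1}M$ or $I-R^{-1}M$. Hence $LY_i\le Y_i$ for all $i$. As $T$ equals $KL$ or $LK$, this gives $TY_i\le Y_{i+1}$. By induction, $T^sM^{-1}\le K^sM^{-1}$. Thus $B(s')\ge B(s)\ge\tilde B$ for $s'\ge s$, and (4) gives the second assertion. ∎

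The following lemma is the main step. It gives sign information on a system with the matrix $M_1+M_2-A$, which also occurs in the theory of alternating iterations [7]. This matrix is not assumed to be monotone.

**Lemma 3.** Let $A=M_1-N_1=M_2-N_2$ be regular splittings of a monotone matrix, and let $Av\ge0$. Then there are vectors $f,g\ge0$ with

$$v=f+g,\qquad M_1f=Av+N_2g,\qquad M_2g=N_1f.\tag{5}$$

Consequently,

$$M_1^{-1}N_2v+M_2^{-1}N_1v\ge M_1^{-1}N_1v.\tag{6}$$

**Proof.** The matrices $J_i=M_i^{-1}N_i$, $C=M_1^{-1}N_2$ and $D=M_2^{-1}N_1$ are nonnegative. From $AM_2^{-1}=I-N_2M_2^{-1}$ we obtain

$$M_1^{-1}A(I+D)=M_1^{-1}\big(A+N_1-N_2M_2^{-1}N_1\big)=I-CD.\tag{7}$$

Since $N_iM_i^{-1}=AJ_iA^{-1}$, a cyclic permutation of the factors gives

$$\rho(CD)=\rho(N_1M_1^{-1}N_2M_2^{-1})=\rho(J_1J_2).$$

The vector $u=A^{-1}\mathbf 1>0$ satisfies $J_iu=u-M_i^{-1}\mathbf 1<u$ for $i=1,2$. Therefore $\rho(CD)<1$ and $(I-CD)^{-1}\ge0$.

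By (7), the matrix $I+D$ is nonsingular, and

$$f:=(I+D)^{-1}v=(I-CD)^{-1}M_1^{-1}Av\ge0.$$

Put $g=Df\ge0$. Then $f+g=v$ and $M_2g=N_1f$. Moreover,

$$M_1f=Af+M_2g=Av+N_2g.$$

This proves (5). Since $0\le f,g\le v$,

$$v=M_1^{-1}Av+Cg+Df\le v-J_1v+Cv+Dv,$$

which is (6). ∎

We now pass from pairs to weighted means. The summation over pairs resembles the one behind the classical inequalities for completion times on a single machine [15].

**Lemma 4.** Let $X_l\ge0$ and $F_l\ge0$ be matrices, let $v>0$, and put $h_l=v-X_lAv$. Suppose that

$$X_lF_lv\ge h_l\quad\text{for all }l,\qquad X_jF_lv+X_lF_jv\ge h_j\quad\text{for all }j\ne l.\tag{8}$$

If $W$ is a mean majorant of the $F_l$ and $Wv\le\mu Av$ with $\mu>0$, then

$$\sum_lE_lh_l\le\frac{\mu}{1+\mu}\,v.$$

**Proof.** Let $\beta\in\mathcal B$. For $j\ne l$, the vector $X_jF_lv+X_lF_jv$ dominates both $h_j$ and $h_l$. It therefore dominates their convex combination

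$$\tfrac12(1+\beta_l-\beta_j)h_j+\tfrac12(1+\beta_j-\beta_l)h_l.$$

Multiply by $\beta_j\beta_l$, sum over unordered pairs, and add the diagonal terms. This yields

$$X_\beta F_\beta v\ge\sum_j\beta_j\Big[\beta_j+\frac12\sum_{l\ne j}\beta_l(1+\beta_l-\beta_j)\Big]h_j.$$

The inner sum equals $1-2\beta_j+\sum_l\beta_l^2$, so the bracket equals $1/c(\beta)$ for every $j$. Hence

$$\mu(v-h_\beta)=\mu X_\beta Av\ge X_\beta Wv\ge c(\beta)X_\beta F_\beta v\ge h_\beta.$$

Thus $h_\beta\le\frac\mu{1+\mu}v$ for $\beta\in\mathcal B$, and by linearity for all $\beta$ in the convex hull of $\mathcal B$. The $i$th component of this inequality, for $\beta=\beta^{(i)}$, is the $i$th component of the assertion. ∎

## III. CONVERGENCE THEOREMS

We begin with monotone matrices, under exactly the hypothesis of [1, Theorem 1].

**Theorem 1.** Assume (H). Let $W$ be a mean majorant of $N_1,\dots,N_\alpha$, let $\mu>\rho(A^{-1}W)$, and define $v$ by (3). Put

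$$z_l=M_l^{-1}Av>0,\qquad\kappa=\max_l\|T_l\|_{z_l},\qquad s_k=\min_ls(l,k).$$

Then $\kappa<1$. For every $x_0$ and all inner iteration numbers $s(l,k)\ge1$, the PATS iterates satisfy

$$\|x_k-x_*\|_v\le\frac{\mu+\kappa^{s_k}}{\mu+1}\,\|x_{k-1}-x_*\|_v.\tag{9}$$

In particular, they converge to $x_*$.

**Proof.** We have $Av>0$, and the nonnegative matrices $M_l^{-1}$ and $G_l\ge R_l^{-1}$ have no zero row. Hence $z_l>0$ and $T_lz_l=z_l-G_lAv<z_l$. This shows that $\kappa<1$.

Apply Lemma 4 with $X_l=M_l^{-1}$ and $F_l=N_l$, so that $h_l=v-z_l=M_l^{-1}N_lv$. The first condition in (8) holds with equality, and the second is (6). We obtain

$$\sum_lE_lz_l\ge\frac{v}{1+\mu}.$$

By (4), for $s\ge s_k$,

$$H_l(s)v=v-(I-T_l^s)z_l\le v-(1-\kappa^{s_k})z_l.$$

It follows that

$$H(k)v\le\Big(1-\frac{1-\kappa^{s_k}}{1+\mu}\Big)v.$$

Since $H(k)\ge0$, Lemma 1(1) gives (9). ∎

For exact inner solves $\kappa=0$, and we may let $\mu$ decrease to $\rho(A^{-1}W)$. Case (a) of Definition 1 then recovers (1) for regular splittings, and case (b) gives (2). Case (c) quantifies the gain from overlap.

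**Example 1.** Let $A$ be a block tridiagonal M-matrix, not necessarily symmetric. Let $A_0$ be its block diagonal and $r$ the spectral radius of its block Jacobi matrix. For $l=1,\dots,q$, let $N_l$ consist of the blocks $(i,i+1)$ and $(i+1,i)$ of $-A$ with $i\equiv l\pmod q$. The matrices $M_l$ then correspond to $q$ shifted partitions into groups of at most $q$ blocks. Take $E_l=I/q$ and exact inner solves.

The smallest matrix dominating all $N_l$ is $\sum_lN_l=A_0-A$, so (1) gives only $\rho(J)\le r$. Theorem 1 and Lemma 1(2) give

$$\frac{\rho(J)}{1-\rho(J)}\le\frac{2}{q+1}\cdot\frac{r}{1-r}.$$

**Remark 1.** For outer splittings that are only weak regular, (2) fails with every absolute constant. Let $n=\alpha$, $0<a<1$ and $A^{-1}=(1-a)I+a\mathbf 1\mathbf 1^T$. Let $J_l$ have the entry $a$ in each off-diagonal position of column $l$, and zeros elsewhere. Put $N_l=AJ_l$. Since $J_l^2=0$, we have $M_l^{-1}=(I-J_l)A^{-1}\ge0$ and $M_l^{-1}N_l=J_l\geq 0$. For equal weights, $J=A^{-1}N_\beta$ has spectral radius $a(1-1/\alpha)$. The left side of (2) is therefore unbounded in $a$ and $\alpha$, while $\rho(A^{-1}N_\beta)<1$.

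The number $\kappa$ depends on $v$. If one inner splitting of each processor is regular, both stages can be accounted for by a single spectral radius.

**Theorem 2.** Assume (H), and suppose that for each $l$ one of the two inner splittings, $M_l=U_l-V_l$, is regular. Let $s(l,k)\ge s\ge1$ for all $l,k$. Choose $t\in(0,1]$ such that $\varepsilon=(1-t)^s<1/2$, and let $W$ be a mean majorant of the matrices

$$F_l=\frac{N_l+tV_l}{1-2\varepsilon}.$$

Then, for $\mu>\rho(A^{-1}W)$ and $v$ as in (3), the PATS iterates satisfy

$$\|x_k-x_*\|_v\le\frac{\mu}{\mu+1}\,\|x_{k-1}-x_*\|_v.\tag{10}$$

**Proof.** We use the notation of Lemma 2. By Lemmas 2 and 4, it suffices to verify (8) with $X_l=\tilde B_l$.

Put $N_l'=N_l+tV_l$ and $M_l'=A+N_l'=U_l-(1-t)V_l$. Since $\rho(K_l)<1$,

$$(M_l')^{-1}=\sum_{i\ge0}(1-t)^iK_l^iU_l^{-1}\ge0.$$

Thus $A=M_l'-N_l'$ is a regular splitting.

Suppose that $0\le y\le v$ and $M_l'y=r\ge0$. Then $y=(1-t)K_ly+U_l^{-1}r$. Iterating this identity $s$ times and using $K_l^sv\le h_l$, we find

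$$y=\varepsilon K_l^sy+\sum_{i=0}^{s-1}(1-t)^iK_l^iU_l^{-1}r\le\varepsilon h_l+\tilde B_lr.\tag{11}$$

The choice $y=v$, $r=Av+N_l'v$ gives $\tilde B_lN_l'v\ge(1-\varepsilon)h_l$. As $h_l\ge0$, the first condition in (8) follows.

Let $j\ne l$. Lemma 3 provides $f,g\ge0$ with $v=f+g$, $M_j'f=Av+N_l'g$ and $M_l'g=N_j'f$. Apply (11) to $f$ with index $j$ and to $g$ with index $l$, and add:

$$v\le\varepsilon(h_j+h_l)+\tilde B_jAv+w,\qquad\text{where }w=\tilde B_jN_l'v+\tilde B_lN_j'v.$$

Thus $w\ge(1-\varepsilon)h_j-\varepsilon h_l$. Exchanging $j$ and $l$ gives $w\ge(1-\varepsilon)h_l-\varepsilon h_j$. Multiplying these two inequalities by $1-\varepsilon$ and $\varepsilon$ and adding, we obtain $w\ge(1-2\varepsilon)h_j$. This is the second condition in (8). ∎

The choice $t=1$ gives $F_l=N_l+V_l$. The choice $t=\min\{1,2/s\}$ gives $\varepsilon\le e^{-2}$, so for $E_l=\beta_lI$ one may always take

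$$W=3\Big(N_\beta+\frac2sV_\beta\Big).$$

We turn to H-matrices. Here a probabilistic form of the pair inequality removes the factor $1/(1-2\varepsilon)$ and allows $t=1/s$.

**Theorem 3.** Let $A$ be an H-matrix, and let all outer and inner splittings be H-compatible. For each $l$, let $M_l=U_l-V_l$ be either of the two inner splittings. Let $s(l,k)\ge s\ge1$ for all $l,k$, and let $W$ be a mean majorant of the matrices

$$F_l=|N_l|+\frac1s|V_l|.$$

Then (10) holds for every $\mu>\rho(\langle A\rangle^{-1}W)$, with $v=(\mu\langle A\rangle-W)^{-1}\mathbf 1$.

**Proof.** By Lemma 1(3), the matrices $\langle M_l\rangle$, $\langle P_l\rangle$ and $\langle R_l\rangle$ are M-matrices. By Lemma 1(4) and the first expression for $H_l(s)$ in (4), $|H(k)|$ is at most the iteration matrix of Algorithm 1 for the regular splittings

$$\langle A\rangle=\langle M_l\rangle-|N_l|,\qquad\langle M_l\rangle=\langle P_l\rangle-|Q_l|=\langle R_l\rangle-|S_l|.$$

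We may therefore assume that $A,M_l,P_l,R_l$ are M-matrices and that $N_l,Q_l,S_l\ge0$. Again it suffices to verify (8) with $X_l=\tilde B_l$.

Choose $d$ larger than all diagonal entries of the $U_l$. Put $C=dI-A$ and $C_l=dI-U_l\ge0$. Then $C=C_l+V_l+N_l$ and $Cv<dv$.

Fix an index $i$, and start a Markov chain $\xi_0,\xi_1,\dots$ at $i$. From a state $p$ the chain moves to $p'$ with probability $C_{pp'}v_{p'}/(dv_p)$. It is killed with the remaining probability $(Av)_p/(dv_p)>0$, so its expected lifetime is finite.

For each $l$ independently, a move $p\to p'$ receives

- the label $N_l$ with probability $(N_l)_{pp'}/C_{pp'}$, in which case its *$l$-cost* is $1$;
- the label $V_l$ with probability $(V_l)_{pp'}/C_{pp'}$, in which case its $l$-cost is $1/s$;
- neither label otherwise, in which case its $l$-cost is $0$.

Let $\tau_l$ be the index of the first move that carries a label $N_l$ or the $s$th label $V_l$. Put $\tau_l=\infty$ if there is no such move. When $\tau_l<\infty$, the first $\tau_l$ moves have total $l$-cost at least 1.

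The probability of the event $\{\xi_m=p,\ m<\tau_j\}$ is $v_p/v_i$ times the $(i,p)$ entry of the sum of all products of $m$ factors $C_j/d$ or $V_j/d$ in which $V_j/d$ occurs fewer than $s$ times. Since $\sum_{m\geq 0}(C_j/d)^m=dU_j^{-1}$, the sum of these products over all $m$ is $d\tilde B_j$. Hence, for every vector $r$,

$$\frac{(\tilde B_jr)_i}{v_i}=\mathbb E\sum_{0\le m<\tau_j}\frac{r_{\xi_m}}{d\,v_{\xi_m}},\tag{12}$$

where the sum runs only over times at which the chain is alive.

For $r=Av$, the summand is the conditional probability of being killed at the next step. The right side of (12) is then $\mathbb P(\tau_j=\infty)$, and so

$$(h_j)_i/v_i=\mathbb P(\tau_j<\infty).$$

For $r=F_lv$, the summand is the conditional expected $l$-cost of the next step. Therefore

$$(\tilde B_jF_lv)_i/v_i=\mathbb E\,\Gamma_{jl},$$

where $\Gamma_{jl}$ is the total $l$-cost of all moves with index at most $\tau_j$.

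Now suppose that $\tau_j<\infty$. Then $\Gamma_{jj}\ge1$. If $\tau_l\le\tau_j$, then $\Gamma_{jl}\ge1$, and otherwise $\Gamma_{lj}\ge1$. Taking expectations proves the $i$th component of both conditions in (8). ∎

**Remark 2.** Theorem 2 of [1] requires of the outer splittings only that each $\langle M_l\rangle-|N_l|$ be an M-matrix. For $\alpha\ge2$ this does not ensure convergence, which is why we assume H-compatibility. Take

$$A=I,\qquad N_1=N_2^T=\begin{pmatrix}0&2\\0&0\end{pmatrix},\qquad P_l=R_l=M_l=I+N_l,$$

with $E_1=\operatorname{diag}(1,0)$ and $E_2=\operatorname{diag}(0,1)$. Each $\langle M_l\rangle-|N_l|=I-2N_l$ is an M-matrix, but $H(k)=N_1+N_2$ has spectral radius 2.

For scalar weights, Theorem 3 yields a bound in terms of the individual splittings. Write $\phi(x)=1/\ln(1/x)$ for $0<x<1$, and $\phi(0)=0$.

**Corollary 1.** In the setting of Theorem 3, let $E_l=\beta_lI$, and put

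$$\rho_l=\rho\big(\langle M_l\rangle^{-1}|N_l|\big),\qquad\sigma_l=\rho\big(\langle U_l\rangle^{-1}(|N_l|+|V_l|)\big).$$

Then $\limsup_k\|x_k-x_*\|^{1/k}\le\mu_0/(1+\mu_0)$, where

$$\mu_0=c(\beta)\sum_l\beta_l\Big[\Big(1-\frac1s\Big)\phi(\rho_l)+\frac1s\,\phi(\sigma_l)\Big].$$

In particular, if $\rho_l,\sigma_l\le\theta$ for all $l$, where $0<\theta<1$, then the convergence factor is at most $2/(2+\ln(1/\theta))$, independently of $n$ and $\alpha$.

**Proof.** We use Kingman's convexity argument [16]. Pass to the comparison matrices, and choose $d$ and $C=dI-A$ as in the preceding proof. The matrix $F_\beta$ is a convex combination $\sum_rw_rL_r$ of the $2\alpha$ matrices $N_l$ and $N_l+V_l$, with coefficients $\beta_l(1-1/s)$ and $\beta_l/s$. Each $L_r$ satisfies $0\le L_r\le C$, and $A+L_r$ is an M-matrix.

Choose $\theta_r$ with $\rho((A+L_r)^{-1}L_r)<\theta_r<1$. Put $\lambda=\sum_rw_r\phi(\theta_r)$ and $p_r=w_r\phi(\theta_r)/\lambda$. The vector $u_r=(\theta_r(A+L_r)-L_r)^{-1}\mathbf 1$ is positive and satisfies

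$$D_ru_r\le du_r,\qquad\text{where }D_r=C+(\theta_r^{-1}-1)L_r.$$

For $0\le x\le1$, convexity gives $1+(\theta_r^{-1}-1)x\ge e^{x/\phi(\theta_r)}$. Hence, whenever $C_{ij}>0$,

$$\prod_r(D_r)_{ij}^{p_r}\ge C_{ij}\exp\frac{(F_\beta)_{ij}}{\lambda C_{ij}}\ge C_{ij}+\frac{(F_\beta)_{ij}}\lambda.$$

If $C_{ij}=0$, then also $(F_\beta)_{ij}=0$. Let $u=\prod_ru_r^{p_r}$, entrywise. Hölder's inequality gives $(C+F_\beta/\lambda)u\le du$, that is, $F_\beta u\le\lambda Au$. Thus $\rho(A^{-1}F_\beta)\le\lambda$. Now let each $\theta_r$ decrease to its lower limit, and apply Theorem 3 with $W=c(\beta)F_\beta$. ∎

We next show that $c(\beta)$ cannot be lowered.

**Theorem 4.** Let $\beta$ be any probability vector, let $0<\gamma<c(\beta)$, and let $s\ge1$. Take $E_l=\beta_lI$ and $s(l,k)=s$, and denote the iteration matrix by $H$.

1. For every $\kappa\in[0,1)$, there are an M-matrix $A$ and splittings satisfying (H), with $T_l=\kappa I$, such that
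$$\rho(H)>\frac{\mu+\kappa^s}{\mu+1}\qquad\text{for }\mu=\gamma\,\rho(A^{-1}N_\beta).$$
2. There are an M-matrix $A$ and regular, H-compatible splittings such that
$$\rho(H)>\frac{\mu}{\mu+1}\qquad\text{for }\mu=\gamma\,\rho\big(A^{-1}(N_\beta+V_\beta/s)\big).$$
Such examples exist with all $V_l=0$, and also with all $N_l=0$.

**Proof.** Let $Z$ be the adjacency matrix of the directed cycle $1\to2\to\dots\to n\to1$, with indices taken modulo $n$. Let $A=I-aZ$, where $0<a<1$. Since $A^{-1}=(1-a^n)^{-1}\sum_{i<n}a^iZ^i$,

$$n(1-a)A^{-1}\to\mathbf 1\mathbf 1^T\qquad(a\uparrow1).\tag{13}$$

Suppose that $F$ is the part of $aZ$ belonging to a nonempty set of edges. Then $A+F$ is an M-matrix. Row $i$ of $(A+F)^{-1}F$ has the single nonzero entry $a^m$, in column $i+m$, where $m$ counts the edges from $i$ up to and including the first edge of $F$.

*Part 1.* Take $n=\alpha$, and let $N_l$ belong to the edge $l\to l+1$. The matrix $J(a)=\sum_l\beta_lM_l^{-1}N_l$ has the entry $\beta_la^{m_{jl}}$ in position $(j+1,l+1)$, where $1\le m_{jl}\le\alpha$ and $m_{jl}\equiv l-j\pmod\alpha$. Thus $m_{jj}=\alpha$, and $m_{jl}+m_{lj}=\alpha$ for $j\ne l$.

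The polynomial $J(a)$ has the value $J(1)=\mathbf 1\pi^T$, where $\pi_{l+1}=\beta_l$. Its eigenvalue 1 is simple, and all its other eigenvalues are zero. The derivative of $\rho(J(a))$ at $a=1$ is therefore

$$\pi^TJ'(1)\mathbf 1=\sum_{j,l}\beta_j\beta_lm_{jl}=\alpha\sum_l\beta_l^2+\frac\alpha2\Big(1-\sum_l\beta_l^2\Big)=\frac{\alpha}{c(\beta)}.$$

Hence

$$1-\rho(J(a))\sim\frac{\alpha(1-a)}{c(\beta)}\qquad(a\uparrow1).\tag{14}$$

The entries of $N_\beta$ sum to $a$, so (13) gives $\alpha(1-a)\rho(A^{-1}N_\beta)\to1$. Consequently,

$$(1-\rho(J(a)))(1+\mu)\to\gamma/c(\beta)<1.$$

Take $P_l=R_l=M_l/(1-\sqrt\kappa)$. These inner splittings are weak regular, with $T_l=\kappa I$ and $H=\kappa^sI+(1-\kappa^s)J(a)$. For $a$ close to 1,

$$1-\rho(H)=(1-\kappa^s)(1-\rho(J(a)))<\frac{1-\kappa^s}{1+\mu}.$$

*Part 2.* Part 1 with $\kappa=0$ supplies an example with all $V_l=0$.

For an example with all $N_l=0$, take $n=2s\alpha$ and $M_l=A$. Divide the cycle into $\alpha$ consecutive arcs of $2s$ edges. Assign the edges of arc $l$ alternately to $S_l$ and $Q_l$, beginning with $S_l$, and put $P_l=A+Q_l$ and $R_l=A+S_l$.

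Consider a row of $H_l(s)=T_l^s$ indexed by the end of an arc. Its only nonzero entry corresponds to the walk that next reaches the end of arc $l$. So the principal submatrix of $H$ on the $\alpha$ arc ends is $J(a^{2s})$. By (14),

$$1-\rho(H)\le1-\rho(J(a^{2s}))\sim\frac{n(1-a)}{c(\beta)}.$$

Each of $Q_l$ and $S_l$ has $s$ edges, so the entries of $V_\beta/s$ sum to $a$. By (13), $n(1-a)\mu\to\gamma$. Thus $(1-\rho(H))(1+\mu)<1$ for $a$ close to 1. ∎

The strict inequalities persist for slightly larger $\mu$. Hence Theorems 1 and 3 become false if $c(\beta)$ is decreased for even one $\beta$. This optimality concerns the constant, and the examples approach equality as the convergence factor tends to 1. We do not claim that the bounds are attained for each fixed $\mu$, or that the factor $1/(1-2\varepsilon)$ in Theorem 2 is necessary.

## IV. RELAXED ITERATION METHODS

The estimates carry over to the two kinds of relaxation proposed in [1].

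**Algorithm 2 (RPATS I).** Proceed as in Algorithm 1, but set

$$x_k=\omega\sum_lE_ly_{l,s(l,k)}+(1-\omega)x_{k-1}.$$

**Algorithm 3 (RPATS II).** Proceed as in Algorithm 1, but use the inner steps

$$y_{l,j-1/2}=\omega P_l^{-1}(Q_ly_{l,j-1}+N_lx_{k-1}+b)+(1-\omega)y_{l,j-1},$$

$$y_{l,j}=\omega R_l^{-1}(S_ly_{l,j-1/2}+N_lx_{k-1}+b)+(1-\omega)y_{l,j-1/2}.$$

**Theorem 5.** Let $s(l,k)\ge s\ge1$ for all $l,k$.

1. Put $\theta=(\mu+\kappa^s)/(\mu+1)$ in the setting of Theorem 1, and $\theta=\mu/(\mu+1)$ in the setting of Theorem 2 or 3. For $0<\omega<2/(1+\theta)$, each step of RPATS I multiplies $\|x_k-x_*\|_v$ by at most $|1-\omega|+\omega\theta<1$.
2. In the setting of Theorem 1, and for $0<\omega\le1$, RPATS II satisfies (9) with $\kappa$ replaced by $1-\omega^2(1-\kappa)$.

**Proof.** The error matrix of RPATS I is $(1-\omega)I+\omega H(k)$, and $\|H(k)\|_v\le\theta$. This proves the first assertion.

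RPATS II is Algorithm 1 for the inner splittings of $M_l$ with leading matrices $P_l/\omega$ and $R_l/\omega$. These splittings are weak regular, and their combined iteration matrix is

$$T_l(\omega)=\big((1-\omega)I+\omega R_l^{-1}S_l\big)\big((1-\omega)I+\omega P_l^{-1}Q_l\big).$$

Since $M_lz_l=Av\ge0$, we have $P_l^{-1}Q_lz_l\le z_l$ and $R_l^{-1}S_lz_l\le z_l$. Expanding the product gives $T_l(\omega)z_l\le(1-\omega^2+\omega^2\kappa)z_l$. The second assertion now follows from Theorem 1. ∎
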